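# An elementary proof of Lhote's estimates for the number of frequent patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a table whose rows are independent words emitted by one source over a finite alphabet, and whose two dimensions are polynomially related. Lhote showed that the average number of frequent patterns is polynomial for a linear threshold and exponential for a constant threshold, each under its own condition on the source. Spectral gaps of transfer operators were then used to verify both conditions for irreducible Markovian dynamical sources. We give short, self-contained proofs of all three theorems, with the same exponent and error terms. The first two follow from one binomial inequality. The first condition turns out to imply the second, by convexity. For dynamical sources, a subtraction argument replaces spectral theory. There we assume that the initial density is piecewise Hölder or of bounded variation. The original statement names no class of densities, and an example shows that some such assumption is needed.

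**Keywords:** Frequent patterns, Random databases, Average-case analysis, Dynamical sources, Elementary proofs.

## 1 Introduction

A pattern in a table prescribes the entries of some columns, and it is frequent when enough rows carry these entries. Listing the frequent patterns has been a basic task of data mining since [Agrawal et al., 1993]. The list can be exponentially long, so one wants to know its typical length.

Deterministic bounds are given in [Geerts et al., 2005], and Bernoulli and Markovian databases are studied in [Lhote et al., 2005]. Our starting point is [Lhote, 2010], which allows general correlations between columns. That paper estimates the average number of frequent patterns for a linear threshold [Theorem 1, under Condition 1] and for a constant threshold [Theorem 2, under Condition 2-γ]. It then verifies both conditions for a class of the dynamical sources of [Vallée, 2001], with a precise asymptotic expansion [Theorem 3].

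The proofs sketched there use an integral formula for binomial tails and a spectral gap for a transfer operator in each dimension γ. They also need a strict inequality between the dominant eigenvalues in dimensions γ and γ+1. The spectral gap can be obtained from the Ruelle–Perron–Frobenius theorem. Its classical proof [Bowen, 1975] [Stoyanov, 2017] builds an eigenmeasure and an eigenfunction by fixed point arguments, and then repeatedly subtracts a multiple of the eigenfunction. Another proof uses the projective metric of a cone [Birkhoff, 1957] [Liverani, 1995]. The short coupling proofs of [Zweimüller, 2004] and [Korepanov et al., 2019] concern operators that preserve mass, which ours do not.

In this article we prove the three theorems from first principles. The alphabet is finite, and in Theorem 3 the initial density is piecewise Hölder or of bounded variation. There are three simplifications.

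1. One binomial inequality [Lemma 1] handles both thresholds, without any integral formula.
2. Condition 1 implies Condition 2-γ for every γ and every source [Proposition 1]. Operators in different dimensions therefore never have to be compared.
3. The expansion follows by subtracting a multiple of one iterate of the operator from the next [Lemma 3]. This needs no Banach space, compactness argument, eigenfunction or projective metric.

The model, the statements of the theorems and the use of a γ-dimensional operator are Lhote's. Lemma 1 is classical; its upper bound is the one used in [Schmidt et al., 1995]. Lemma 2 collects standard cone estimates, and the approximation by step functions in the last step is also standard. The conclusion of Lemma 3 is a known consequence of the Ruelle–Perron–Frobenius theorem. Our proof of it is Bowen's subtraction argument [Bowen, 1975, Lemmas 1.9 and 1.10], applied to two orbits as in Birkhoff's method. We have not seen Proposition 1 elsewhere. None of the cited results is assumed in the proofs.

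## 2 Model of databases

### 2.1 Frequent pattern mining

Let $\mathcal E$ be a finite alphabet with $q$ symbols. A database is an $n\times m$ matrix over $\mathcal E$. Its rows are called *transactions* and its columns *questions*.

A *pattern* $X$ is a set of pairs $(i,a)\in\{1,\dots,m\}\times\mathcal E$ with distinct first coordinates. There are $\binom mj q^j$ patterns of size $|X|=j$. A transaction *supports* $X$ if its $i$-th symbol is $a$ for every $(i,a)\in X$. For an integer $1\le\gamma\le n$, the pattern is *γ-frequent* if at least $\gamma$ transactions support it.

We count the empty pattern. Omitting it lowers the two sums in (1) below by $1$ and affects none of the three theorems.

### 2.2 Model of random databases

A *source* is a probability law on infinite words over $\mathcal E$.

**Definition 1.** In a *random database*, the transactions are the prefixes of length $m$ of $n$ independent words drawn from a fixed source. The dimensions tend to infinity with $\log n=\Theta(\log m)$.

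Let $p_X$ be the probability that one transaction supports $X$. The number $S_X$ of transactions supporting $X$ is binomial with parameters $(n,p_X)$. We study the average number of γ-frequent patterns through a power sum:

$$
F_{\gamma,m,n}=\sum_X\Pr[S_X\ge\gamma],\qquad \Sigma_{\gamma,m}=\sum_Xp_X^{\gamma}. \tag{1}
$$

## 3 Main results

### 3.1 Linear frequency threshold

**Condition 1.** For some constants $M>0$ and $0<\theta<1$, all patterns satisfy $p_X\le M\theta^{|X|}$.

**Theorem 1.** *Suppose that the source of a random database satisfies Condition 1, and that $\gamma\sim rn$ with $0<r<1$. Then*

$$
F_{\gamma,m,n}=O(m^{j_0}),\qquad j_0=\max\{j\ge0: M\theta^j\ge r\}.
$$

The proof also shows that the patterns of size greater than $j_0$ contribute only $o(1)$.

### 3.2 Constant frequency threshold

**Condition 2-γ.** For some $\theta_\gamma>1$, the inequality $\Sigma_{\gamma,m}>\theta_\gamma^m\,\Sigma_{\gamma+1,m}$ holds for all large $m$.

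**Theorem 2.** *Suppose that $\gamma\ge1$ is fixed and that the source of a random database satisfies Condition 2-γ. Then*

$$
F_{\gamma,m,n}=\binom n\gamma\,\Sigma_{\gamma,m}\,\bigl[1+O(n\theta_\gamma^{-m})\bigr].
$$

The next result shows that Condition 1 alone is enough for both theorems.

**Proposition 1.** *Every source over $q$ symbols satisfies $\Sigma_{\gamma,m}\ge(1+q^{1-\gamma})^m$. If it satisfies Condition 1, then it satisfies Condition 2-γ for every $\gamma\ge1$.*

### 3.3 Proofs

**Lemma 1.** *If $S$ is binomial with parameters $(n,p)$ and $1\le k\le\gamma\le n$, then*

$$
\binom n\gamma p^\gamma(1-np)\ \le\ \Pr[S\ge\gamma]\ \le\ \binom nk p^k\Big/\binom\gamma k .
$$

*Proof.* The left side is at most $\Pr[S=\gamma]$, because $(1-p)^{n-\gamma}\ge1-np$. The upper bound is Markov's inequality for $\binom Sk$, whose mean is $\binom nkp^k$. ∎

*Proof of Theorem 1.* There are $O(m^{j_0})$ patterns of size at most $j_0$. For the others, take $k=\lfloor\sqrt n\rfloor$ and fix $\beta$ with

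$$
\max(\theta,\ M\theta^{j_0+1}/r)<\beta<1 .
$$

Since $n/(\gamma-k)\to1/r$, we have $nM\theta^{j_0+1}/(\gamma-k)\le\beta$ for large $n$. For $|X|=j_0+i$ with $i\ge1$, Lemma 1 then gives

$$
\Pr[S_X\ge\gamma]\le\Bigl(\frac{np_X}{\gamma-k}\Bigr)^k\le(\beta\theta^{i-1})^k\le\beta^{ik}.
$$

These patterns contribute at most $(qm)^{j_0}\sum_{i\ge1}(qm\beta^k)^i$ in total. This tends to $0$, because $\log m=o(k)$. ∎

*Proof of Theorem 2.* Take $k=\gamma$ in Lemma 1 and sum over all patterns:

$$
\binom n\gamma\bigl(\Sigma_{\gamma,m}-n\Sigma_{\gamma+1,m}\bigr)\le F_{\gamma,m,n}\le\binom n\gamma\Sigma_{\gamma,m}.
$$

By Condition 2-γ, the relative error is at most $n\theta_\gamma^{-m}$ for large $m$. ∎

*Proof of Proposition 1.* The $q^j$ patterns on a given set of $j$ questions have probabilities that sum to $1$. By convexity, their γ-th powers sum to at least $q^{j(1-\gamma)}$. Summing over all sets of questions gives the lower bound.

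Now assume Condition 1, and fix an integer $k\ge1$ with $q\theta^{\gamma+k}<q^{1-\gamma}$. Apply Jensen's inequality to $t\mapsto t^k$, with weights $p_X^\gamma/\Sigma_{\gamma,m}$. Together with Condition 1 and the lower bound, it gives

$$
\Bigl(\frac{\Sigma_{\gamma+1,m}}{\Sigma_{\gamma,m}}\Bigr)^k
\le\frac{\Sigma_{\gamma+k,m}}{\Sigma_{\gamma,m}}
\le M^{\gamma+k}\Bigl(\frac{1+q\theta^{\gamma+k}}{1+q^{1-\gamma}}\Bigr)^m .
$$

The right side decreases exponentially in $m$, which proves Condition 2-γ. ∎

## 4 Dynamical databases

We now consider rows generated by an expanding map of an interval. The definitions are recalled in Section 4.1.

**Theorem 3.** *Consider an irreducible Markovian dynamical source over a finite alphabet. Assume that its initial density is Hölder on each interval of the partition, or of bounded variation. Then Condition 1 holds. Moreover, for every $\gamma\ge1$, Condition 2-γ holds and*

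$$
\Sigma_{\gamma,m}=\kappa_\gamma\lambda_\gamma^m\bigl(1+O(\theta_\gamma^{-m})\bigr),
\qquad \kappa_\gamma>0,\quad\theta_\gamma>1,\quad\lambda_\gamma>\lambda_{\gamma+1}>1. \tag{2}
$$

*Theorems 1 and 2 therefore apply to the random databases generated by this source.*

### 4.1 Dynamical sources

Let $(I_a)_{a\in\mathcal E}$ be disjoint nonempty open subintervals of $I=[0,1]$ whose closures cover $I$. Let $T:I\to I$ be a map whose restriction to each $I_a$ extends to a $C^2$ function on $\overline{I_a}$, with $|T'|\ge1/\rho>1$. This forces $q\ge2$.

A *dynamical source* draws a seed $x$ with density $f_0$, and emits $a$ as its $i$-th symbol when $T^{i-1}x\in I_a$. We ignore the countably many seeds whose orbit meets an endpoint. [Reading the word from $Tx$ instead of $x$ only replaces $f_0$ by another density of the same class.]

The source is *Markovian* if each $I_b$ is either contained in $T(I_a)$ or disjoint from it. It is *irreducible* if, for some $N\ge1$, any two symbols $a,b$ are joined by a chain $a=a_0,\dots,a_N=b$ with $I_{a_{i+1}}\subset T(I_{a_i})$.

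**The initial density.** In [Lhote, 2010], the regularity of $f_0$ is implicit in the choice of an unnamed functional space. Our hypothesis covers the usual choices [piecewise $C^1$, Lipschitz or Hölder, and bounded variation], and it allows $f_0$ to vanish.

Some hypothesis is necessary. Take $Tx=2x \bmod 1$, and let the binary digits of the seed be independent, with the $i$-th equal to $0$ with probability $(1+\varepsilon_i)/2$, where $\varepsilon_i=1/(2i^2)$. The seed has density $\prod_i(1\pm\varepsilon_i)$, which lies between two positive constants. However,

$$
\Sigma_{2,m}=(3/2)^m\prod_{i\le m}(1+\varepsilon_i^2/3).
$$

The product converges with an error of order $m^{-3}$, so (2) fails for this density.

### 4.2 Proof of Theorem 3

Fix $\gamma$. A *cell* is a product $I_{a_1}\times\dots\times I_{a_\gamma}$, and $\Omega$ is the union of the cells. The map $T$ acts on each coordinate, and $|x-y|$ denotes the maximum norm. Let $w=2$ on the cells with $a_1=\dots=a_\gamma$, and $w=1$ on the others. For bounded measurable $u$ on $\Omega$, put

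$$
Lu(x)=\sum_{y\in\Omega,\ Ty=x}\varphi(y)u(y),\qquad
\varphi(y)=\frac{w(y)}{|T'(y_1)\cdots T'(y_\gamma)|},\qquad
Z_m(u)=\int_\Omega L^mu .
$$

The operator $L$ is linear and preserves inequalities. It satisfies $L\bigl((g\circ T)u\bigr)=g\,Lu$, and a change of variables gives $\int Lu=\int wu$. Hence

$$
Z_m(u)=\int_\Omega u\prod_{i=0}^{m-1}w\circ T^i. \tag{3}
$$

If $\gamma$ transactions all agree on exactly $j$ questions, they have $2^j$ patterns in common. The product in (3) therefore counts the patterns common to the words with seeds $x_1,\dots,x_\gamma$. For independent seeds, the mean of this count is $\sum_Xp_X^\gamma$. Thus

$$
\Sigma_{\gamma,m}=Z_m(\Phi),\qquad\Phi(x)=f_0(x_1)\cdots f_0(x_\gamma). \tag{4}
$$

#### Regular functions

Call $u:\Omega\to[0,\infty)$ *$K$-regular* if $u(x)\le e^{K|x-y|}u(y)$ whenever $x,y$ lie in the same cell. This property is preserved by nonnegative linear combinations, and by multiplication by the indicator of a union of cells.

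By the $C^2$ assumption, $\varphi$ lies between two positive constants and is $D$-regular for some $D$. Fix $K\ge1$ so large that $\rho(K+D)\le K-1$. From now on, *regular* means $K$-regular.

**Lemma 2.** *There are constants $0<c<C$ such that, for all regular $u$ and $v$:*

*(a) $Lu$ is $(K-1)$-regular;*

*(b) $c\sup u\le L^Nu\le C\sup u$ everywhere on $\Omega$;*

*(c) if $2Kv\le Lu$, then $Lu-v$ is regular.*

*Proof.* (a) Let $x,x'$ lie in one cell. By the Markov property, their preimages come in pairs $y,y'$ that lie in a common cell and satisfy $|y-y'|\le\rho|x-x'|$. Each pair satisfies $\varphi(y)u(y)\le e^{\rho(K+D)|x-x'|}\varphi(y')u(y')$. Sum over the pairs.

(b) On some cell we have $u\ge e^{-K}\sup u$. By irreducibility, every point of $\Omega$ has a preimage under $T^N$ in that cell, so we can take $c=e^{-K}(\inf\varphi)^N$. A point has at most $q^\gamma$ preimages under $T$, so we can take $C=(q^\gamma\sup\varphi)^N$.

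(c) Put $U=Lu$, so that $U-v\ge0$. For $x,y$ in one cell, put $z=e^{-|x-y|}$. By (a), the regularity of $v$, and Bernoulli's inequality $z^{2K}\ge1-2K(1-z)$,

$$
z^K(U-v)(x)\le zU(y)-z^{2K}v(y)\le(U-v)(y)-(1-z)(U-2Kv)(y)\le(U-v)(y).\qquad∎
$$

We write $\delta=(c/C)^2$, so that $0<\delta<1$.

#### Growth of the iterates

**Lemma 3.** *There are $\lambda>0$ and $0<\tau<1$ such that, uniformly over nonzero regular $v$ and $m\ge N$,*

$$
Z_{m+1}(v)=\lambda Z_m(v)\bigl(1+O(\tau^m)\bigr).
$$

*Moreover, $Z_m(v)=\kappa(v)\lambda^m(1+O(\tau^m))$ with $\kappa(v)>0$.*

*Proof.* Put $v_m=L^mv$ and $\eta=\delta/(2K)$. Each $v_m$ is regular, and it is nonzero by (3). We construct numbers $0=s_0<s_1<\cdots$ such that

$$
u_k:=v_{kN+1}-s_kv_{kN}\ \text{ is regular and nonzero, and }\ u_k\le(1-\eta)^kv_{kN+1}. \tag{5}
$$

This holds for $k=0$. Given $s_k$, set

$$
s_{k+1}=s_k+t,\qquad t=\frac{c\,\sup u_k}{2KC\,\sup v_{kN}}.
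$$

Then $u_{k+1}=L^Nu_k-t\,v_{(k+1)N}$. Lemma 2(b), applied to $u_k$ and to $v_{kN}$, gives

$$
\eta\,L^Nu_k\ \le\ t\,v_{(k+1)N}\ \le\ \frac{L^Nu_k}{2K}.
$$

By the right inequality and Lemma 2(c), $u_{k+1}$ is regular and nonzero. By the left inequality,

$$
u_{k+1}\le(1-\eta)L^Nu_k\le(1-\eta)^{k+1}v_{(k+1)N+1}.
$$

This proves (5).

Now let $k\ge1$ and $m\ge kN$. Apply $L^{m-kN}$ to $0\le u_k\le(1-\eta)^kv_{kN+1}$ and integrate. We obtain

$$
s_k\le\frac{Z_{m+1}(v)}{Z_m(v)}\le\frac{s_k}{1-(1-\eta)^k}.
$$

So the logarithms of all the ratios with $m\ge kN$ lie in one interval, of length at most $(1-\eta)^k/\eta$. They therefore converge to a limit $\log\lambda$, with a uniform error $O(\tau^m)$, where $\tau=(1-\eta)^{1/N}$. Summing them gives

$$
\log Z_m(v)=m\log\lambda+\log\kappa(v)+O(\tau^m)
$$

for some $\kappa(v)>0$. Finally, Lemma 2(b) keeps $Z_{m+N}(v)/Z_m(1)$ between two positive constants, so $\lambda$ does not depend on $v$. ∎

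#### The cost of a pattern

Let $\mathbf 1_X(x)$ be $1$ if the word with seed $x_1$ supports $X$, and $0$ otherwise.

**Lemma 4.** *Every pattern $X$ on $m$ questions satisfies $Z_m(\mathbf 1_X)\le(1-\delta)^{\lfloor|X|/(2N)\rfloor}Z_m(1)$.*

*Proof.* Let $\chi$ be the indicator of $\{x_1\in I_a\}$, and let $u$ be regular. The function $(1-\chi)L^Nu$ is regular. Its supremum is at least $c\sup u$, by Lemma 2(b) and because $q\ge2$. By Lemma 2(b) again, its image under $L^N$ is at least $c^2\sup u\ge\delta L^{2N}u$. Thus

$$
L^N(\chi L^Nu)\le(1-\delta)L^{2N}u. \tag{6}
$$

Put $\ell=\lfloor|X|/(2N)\rfloor$; we may assume $\ell\ge1$. Order the pairs of $X$ by question, and keep only those of ranks $N+1,3N+1,\dots,(2\ell-1)N+1$. This gives $\mathbf 1_X\le\prod_{i=1}^{\ell}\chi_i\circ T^{t_i}$, with indicators $\chi_i$ as above and with

$$
t_1\ge N,\qquad t_{i+1}-t_i\ge2N,\qquad m-t_\ell\ge N .
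$$

Reading each $\chi_i$ as a multiplication operator, we get

$$
L^m\mathbf 1_X\le L^{m-t_\ell}\chi_\ell\cdots L^{t_2-t_1}\chi_1L^{t_1}1\le(1-\delta)^\ell L^m1 .
$$

The last inequality removes $\chi_1,\dots,\chi_\ell$ in turn by (6). Integration concludes the proof. ∎

#### End of the proof

*The two conditions.* For $\gamma=1$ we have $w\equiv2$, so $Z_m(u)=2^m\int u$. Lemma 4 then gives

$$
p_X\le(\sup f_0)\int\mathbf 1_X\le(\sup f_0)\,(1-\delta)^{|X|/(2N)-1}.
$$

This is Condition 1. Proposition 1 now gives Condition 2-γ for every $\gamma$. Only the boundedness of $f_0$ has been used.

*The expansion.* Return to a general $\gamma$. Suppose first that $f_0$ is Lipschitz on each $I_a$ and bounded away from $0$. Then $\Phi$ is regular if $K$ was chosen large enough, and the expansion is given by (4) and Lemma 3.

The other densities require one approximation. A *$k$-cylinder* is a nonempty set of seeds obtained by prescribing the first $k$ symbols. It is an interval of length at most $\rho^{k-1}$. Let $g_k$ equal $\inf_Af_0$ on each $k$-cylinder $A$, and put $\Phi_k(x)=g_k(x_1)\cdots g_k(x_\gamma)$.

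The function $\Phi_k$ is a nonnegative combination of products $\prod_{i=0}^{k-1}\psi_i\circ T^i$, where each $\psi_i$ is the indicator of a cell. The operator $L^k$ maps such a product to $L\psi_{k-1}\cdots L\psi_0$. Hence $L^k\Phi_k$ is regular.

Next we show that, for some $0<\beta<1$,

$$
0\le Z_m(\Phi-\Phi_k)=O(\beta^k\lambda^m)\qquad(m\ge k\ge1). \tag{7}
$$

We have $0\le\Phi-\Phi_k\le(\sup f_0)^{\gamma-1}\sum_i(f_0-g_k)(x_i)$, and $Z_m(1)=O(\lambda^m)$ by Lemma 3.

- If $f_0$ is Hölder with exponent $\alpha$ on each $I_a$, then $f_0-g_k=O(\rho^{\alpha k})$ uniformly, and (7) follows.
- If $f_0$ has bounded variation, then $f_0-g_k\le\sum_A(\sup_Af_0-\inf_Af_0)\mathbf 1_A$, and these coefficients sum to at most the variation of $f_0$. Each $A$ is defined by a pattern of size $k$. So (7) follows from Lemma 4, which holds for every coordinate by symmetry.

Take $k=\lfloor m/2\rfloor$ with $m$ large. Lemma 3 applied to $L^k\Phi_k$, together with $Z_m(\Phi_k)=O(\lambda^m)$, gives

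$$
Z_{m+1}(\Phi_k)-\lambda Z_m(\Phi_k)=O(\tau^{m/2}\lambda^m),
$$

which is also true if $\Phi_k=0$. By (4) and (7),

$$
\frac{\Sigma_{\gamma,m+1}}{\lambda^{m+1}}-\frac{\Sigma_{\gamma,m}}{\lambda^m}=O(\tau^{m/2}+\beta^{m/2}).
$$

Therefore $\Sigma_{\gamma,m}/\lambda^m$ converges exponentially fast to a limit $\kappa_\gamma$.

This limit is positive. Indeed, $f_0$ is continuous outside a countable set and has integral $1$, so its infimum on some cylinder is positive. Thus $\Phi_k\ne0$ for some fixed $k$. By Lemma 3, $\Sigma_{\gamma,m}\ge Z_{m-k}(L^k\Phi_k)$ is at least a positive constant times $\lambda^m$.

*The constants.* Put $\lambda_\gamma=\lambda$. Taking $m$-th roots in Proposition 1 gives $\lambda_\gamma\ge1+q^{1-\gamma}>1$. Taking $m$-th roots in Condition 2-γ gives $\lambda_\gamma>\lambda_{\gamma+1}$. Any $\theta_\gamma>1$ close enough to $1$ serves both in Condition 2-γ and in (2). This proves Theorem 3. ∎

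## 5 Improved memoryless model of databases

The last model of [Lhote, 2010] has independent questions, where question $i$ receives the answer $a\in\mathcal E$ with its own probability $p_{i,a}$. Assume that $p_{i,a}\le p<1$ for all $i$ and $a$. Then Condition 1 holds with $M=1$ and $\theta=p$, and by Proposition 1 there is nothing else to check.

For $\gamma\sim rn$, Theorem 1 gives $F_{\gamma,m,n}=O\bigl(m^{\lfloor\log r/\log p\rfloor}\bigr)$. For fixed $\gamma$, Theorem 2 gives, with some $\theta_\gamma>1$,

$$
F_{\gamma,m,n}=\binom n\gamma\prod_{i=1}^m\Bigl(1+\sum_{a\in\mathcal E}p_{i,a}^\gamma\Bigr)\,\bigl[1+O(n\theta_\gamma^{-m})\bigr].
$$
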